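\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The Order of Agents in Decision-Making Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks in what order a large team of unequally noisy agents should decide. Each of $N$ agents tests a binary hypothesis using a private Gaussian signal and all earlier decisions. As in the model of Seo, Raman, Rhim, Goyal, and Varshney, she assumes that her predecessors share her own belief and noise variance. A planner chooses the order to minimize either the last agent's Bayes risk or the average Bayes risk.

We show that both minima equal $\exp(-(\gamma^*+o(1))\sqrt{2\log N})$, and we determine $\gamma^*$ for every distribution of noise levels with compact support in $(0,\infty)$. Choosing the beliefs along with the order does not improve $\gamma^*$. For finitely many noise levels, an order attaining $\gamma^*$ opens with a vanishing fraction of the most accurate agents. It then interleaves the noisiest agents with the most accurate ones, the next noisiest with the best who remain, and so on. Sorting from noisiest to most accurate gives the worst possible exponent. By contrast, if the agents know the prior and one another's variances, the last agent has the same exponent in every order.
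\end{abstract}

\section{Introduction}\label{sec:intro}

Members of a team seldom observe the world equally well, and they often do not know how well their colleagues observe it. When they announce decisions one after another, each must guess how much the earlier decisions are worth. Seo, Raman, Rhim, Goyal, and Varshney \cite{SeoRRGV2019}, building on \cite{RhimG2013}, model this by letting each agent attribute her own belief and noise variance to everyone else. They study the beliefs that minimize the last agent's Bayes risk, mainly for two agents, and discuss which member of a human-AI pair should act last. We ask the ordering question for a whole team: given $N$ such agents, all of whom must decide, which of the $N!$ orders is best?

Sequential social learning goes back to \cite{Banerjee1992,BikhchandaniHW1992}. Correctly specified agents with identically distributed, unbounded signals eventually decide correctly \cite{SmithS2000}, though perhaps slowly \cite{HannCaruthersMT2018,RosenbergV2019}. For identical Gaussian signals, Hann-Caruthers, Martynov, and Tamuz \cite{HannCaruthersMT2018} show that the public log-likelihood ratio grows almost surely like $\sqrt{\log N}$. They also bound the error probability from below and leave its rate open. Arieli \emph{et al.}\ \cite{ArieliBMPT2023} consider identical agents who all misjudge their peers' signals in the same way, and find that mild underestimation helps while overestimation permits wrong herds. A planner who uses disclosure and transfers is studied in \cite{BrandlHJ2026}, and large star networks with incorrect beliefs in \cite{SeoRV2019}.

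The order of unequal agents has been studied when their abilities are commonly known. Ottaviani and S{\o}rensen \cite{OttavianiS2001} show that the anti-seniority rule, under which the least expert speaks first, need not be optimal in a debate. Rhim and Goyal \cite{RhimG2014} examine the order when decisions are fused by voting. Alpern and Chen \cite{AlpernC2020} find the best order for a jury of three and simulate larger juries. We know of no earlier solution of the ordering problem for long cascades in the model of \cite{SeoRRGV2019}.

The problem in this model has a structure of its own. A noisy agent underrates the public record, so she is the most likely to overturn a correct consensus. An accurate agent overrates the record, so she becomes reluctant to overturn a wrong consensus once it has grown old. Accurate agents are therefore needed soon after every noisy agent, and there may not be enough of them.

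We show that this scarcity is described exactly by a partition problem. Call $s=1/\sigma$ the \emph{sensitivity} of an agent with noise variance $\sigma^2$. Divide the population into pools, and score each pool by its smallest sensitivity plus its mean sensitivity. Let $V$ be the best score that all pools can reach simultaneously. On the scale $\sqrt{2\log N}$, the optimal risk exponent is the smaller of $V$ and the largest sensitivity. The main difficulty is the converse, since an order may group agents differently at every length scale. We rule out any gain from this by a renewal identity and the rearrangement inequality.

Sec.~\ref{sec:prob} states the problem, and Sec.~\ref{sec:update} estimates how long runs of equal decisions last. Sec.~\ref{sec:order} determines the optimal exponent. Sec.~\ref{sec:team} constructs the best pools and compares the result with sorted and random orders. Sec.~\ref{sec:bench} considers better informed agents and planners, and Sec.~\ref{sec:conclusion} concludes.

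\section{Problem Description}\label{sec:prob}

The hypothesis $H\in\{0,1\}$ has prior $\Prob[H=0]=p_0\in(0,1)$. The $n$th agent observes the earlier decisions $\wh H_1,\dots,\wh H_{n-1}$ and a private signal $Y_n=H+Z_n$. The noises $Z_n\sim\mathcal N(0,\sigma_n^2)$ are independent of each other and of $H$. She has a belief $q_n\in(0,1)$, which she takes to be the prior, and she assumes that all agents have belief $q_n$ and variance $\sigma_n^2$. She chooses $\wh H_n$ to minimize her Bayes risk as computed under these assumptions. With fixed costs $c_{10},c_{01}>0$, her true Bayes risk is
\begin{align*}
R_n={}&c_{10}\,p_0\,\Prob[\wh H_n=1\mid H=0]\\
&+c_{01}(1-p_0)\,\Prob[\wh H_n=0\mid H=1].
\end{align*}
We consider both the last agent's risk $R_N$ and the average risk $\bar R_N=\frac1N\sum_{n=1}^NR_n$.

\subsection{Teams and Orders}

Let $s_n=1/\sigma_n$, and fix $0<a\le b<\infty$. For each $N$ we are given a \emph{team} of $N$ agents with sensitivities in $[a,b]$. We assume that the empirical distribution of the sensitivities converges weakly to a distribution $\pi$ whose support contains $a$ and $b$. The mean of $\pi$ is denoted by $\bar s$.

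The planner knows the sensitivities and fixes the order before any decision is made. Orders and beliefs may depend on $N$. Beliefs are called \emph{bounded} if they stay in a compact subset of $(0,1)$ that does not depend on $N$. Correct beliefs, $q_n=p_0$, are an example.

\subsection{Notations}

Logarithms are natural. We write $\phi$ and $Q$ for the standard Gaussian density and tail function, and $\Prob_h,\E_h$ for probability and expectation given $H=h$. Let
\[
z_k=\sqrt{2\log k},\qquad z=z_N,\qquad d_k=\frac1{(k+2)z_{k+2}}.
\]
The sequence $(d_k)_{k\ge0}$ is decreasing and log-convex, and comparison with an integral gives $\sum_{k\le K}d_k=z_K+O(1)$.

A risk has \emph{exponent} $\gamma$ if it equals $e^{-\gamma z+o(z)}$ as $N\to\infty$. A quantity is \emph{negligible} if it is $O(e^{-Cz})$ for every $C$. Any negative power of $N$ is negligible.

A \emph{run} is a maximal string of consecutive equal decisions. It is \emph{correct} or \emph{wrong} according to whether those decisions equal $H$. An agent \emph{dissents} if her decision differs from the preceding one.

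\section{Belief Update and Runs of Decisions}\label{sec:update}

\subsection{Conviction of an Agent}

Represent a belief $q$ by $x=\log\frac{c_{01}(1-q)}{c_{10}q}$. The log-likelihood ratio $\Lambda$ of a signal of sensitivity $s$ is $\mathcal N(s^2/2,s^2)$ under $H=1$ and $\mathcal N(-s^2/2,s^2)$ under $H=0$. An agent whose current belief is $x$ decides $1$ when $x+\Lambda>0$. She therefore decides $0$ with probability
\[
\alpha_s(x)=Q\Big(\frac xs-\frac s2\Big)\quad\text{or}\quad
\beta_s(x)=Q\Big(\frac xs+\frac s2\Big)
\]
under $H=0$ or $H=1$, respectively. Define
\[
U_s(x)=x+\log\frac{1-\beta_s(x)}{1-\alpha_s(x)}.
\]
By \cite[Thm.~1]{SeoRRGV2019}, agent $n$ starts from her own initial value $x_n$ and reads the earlier decisions in turn. She applies $x\mapsto U_{s_n}(x)$ for each $1$ and $x\mapsto-U_{s_n}(-x)$ for each $0$.

The function $U_s$ is increasing \cite[Cor.~1]{SeoRRGV2019}. It is also positive, because
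\[
e^x(1-\beta_s(x))=\E_0[e^{x+\Lambda};\,x+\Lambda>0]>1-\alpha_s(x).
\]
This is the overturning principle of \cite{SmithS2000}: the updated belief always favors the most recent decision. We call the absolute value $y$ of her fully updated $x$ the agent's \emph{conviction}. By symmetry, she dissents from a wrong run with probability $\alpha_{s_n}(y)$ and from a correct run with probability $\beta_{s_n}(y)$. Both decrease in $y$.

Let $\ell_s(0)=0$ and $\ell_s(k+1)=U_s(\ell_s(k))$. Since $U_s(x)-x$ is positive and jointly continuous, $\ell_s(k)$ increases to infinity uniformly in $s\in[a,b]$.

\begin{lemma}\label{lem:conv}
Suppose an agent of sensitivity $s$ faces a run of current length $k\ge1$. Her conviction $y$ satisfies:
\begin{enumerate}
\item $y\ge\ell_s(k-1)$, whatever her belief;
\item $y\le\ell_s(k)$ if the run is not the first, whatever her belief;
\item $y\le\ell_s(k+k_0)$ for bounded beliefs, where $k_0$ is a constant.
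\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By symmetry, suppose the run consists of $1$s. Then $y$ is the $k$th iterate of $U_s$ applied to the value $x$ she held just before the run. Always $U_s(x)>0$. If a $0$ preceded the run, then $x<0$. For the first run and bounded beliefs, $x\le\ell_s(k_0)$ with a constant $k_0$. All three claims follow from monotonicity of $U_s$.
\end{IEEEproof}

Write $\alpha_{s,k}=\alpha_s(\ell_s(k))$ and $\beta_{s,k}=\beta_s(\ell_s(k))$. The first estimate below is the growth rate found in \cite{HannCaruthersMT2018}. We also need the dissent probabilities.

\begin{lemma}\label{lem:asym}
As $k\to\infty$, uniformly in $s\in[a,b]$,
\[
\ell_s(k)\sim sz_k,\quad \alpha_{s,k}\sim sd_k,\quad
\beta_{s,k}=\frac1ke^{-(s+o(1))z_k}.
\]
\end{lemma}
\begin{IEEEproof}
All limits here are uniform in $s$. From $Q(t)\sim\phi(t)/t$ we get $\beta_s(x)\sim e^{-x}\alpha_s(x)$ and $U_s(x)-x\sim\alpha_s(x)$ as $x\to\infty$. Put $t_k=\ell_s(k)/s-s/2$. Then
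\[
t_{k+1}-t_k\sim\frac{\phi(t_k)}{st_k}.
\]
The function $G(t)=s/\phi(t)$ has derivative $st/\phi(t)$. Since $t_k(t_{k+1}-t_k)\to0$, we have $G'(t)\sim G'(t_k)$ throughout $[t_k,t_{k+1}]$. Hence $G(t_{k+1})-G(t_k)\to1$, and so $\phi(t_k)\sim s/k$. This gives $t_k\sim z_k$ and $\alpha_{s,k}=Q(t_k)\sim s/(kz_k)$. The estimate for $\beta_{s,k}$ follows.
\end{IEEEproof}

\subsection{Number and Length of Runs}

By Lem.~\ref{lem:asym}, an agent's chance of ending a wrong run is proportional to her sensitivity, with a weight that decays as the run ages. This suggests defining
\[
W(m,K)=\sum_{k=1}^Kd_ks_{m+k},\qquad W_m=W(m,N-m).
\]
We also fix $J=\lceil(\log N)^{2/3}\rceil$. The first part of the next lemma adapts \cite[Prop.~7]{HannCaruthersMT2018}.

\begin{lemma}\label{lem:runs}
The following hold under either hypothesis, uniformly in the order and in $m+K\le N$. Parts 1 and 2 are also uniform in the beliefs.
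\begin{enumerate}
\item Given the history at any stopping time, the expected number of runs starting at or after that time is bounded by a constant. The probability of more than $J$ runs in all is negligible.
\item Given any history through $m$ with $\wh H_m\ne H$, the next $K$ agents all repeat $\wh H_m$ with probability at least $e^{-W(m,K)-o(z)}$.
\item If moreover the run starts at $m$ and beliefs are bounded, this probability is at most $e^{-W(m,K)+o(z)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The numbers $\sup_s\beta_{s,k}$ are at most $1/2$, and they are summable by Lem.~\ref{lem:asym}. By Lem.~\ref{lem:conv}, a correct run that has just started is never broken with conditional probability at least $\prod_{k\ge0}(1-\sup_s\beta_{s,k})>0$. Correct and wrong runs alternate, so the number of runs has a geometric tail. As $J/z\to\infty$, part 1 follows.

If agents $m+1,\dots,m+k-1$ repeat the wrong decision, agent $m+k$ faces a run of length at least $k$. With $s=s_{m+k}$, she dissents with probability at most $\alpha_{s,k-1}$. In part 3 the length is exactly $k$, and she dissents with probability at least $\alpha_{s,k+k_0}$. Both $-\log(1-\alpha_{s,k-1})$ and $-\log(1-\alpha_{s,k+k_0})$ are bounded and uniformly asymptotic to $sd_k$. Their sums over $k\le K$ therefore equal $W(m,K)+o(z)$.
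\end{IEEEproof}

\section{Optimal Order}\label{sec:order}

\begin{defn}
A \emph{pool} is a nonzero finite measure $\nu$ on $[a,b]$. Its \emph{score} is
\[
\min\operatorname{supp}\nu+\frac{\int s\,\nu(ds)}{\nu([a,b])}.
\]
A \emph{pooling} of $\pi$ is a decomposition of $\pi$ as a finite sum of pools. Let $V(\pi)$ be the supremum, over all poolings, of the smallest score.
\end{defn}

\begin{theorem}\label{thm:main}
Let $\gamma^*=\min\{b,V(\pi)\}$.
\begin{enumerate}
\item For all orders and all beliefs, $R_N$ and $\bar R_N$ are at least $e^{-\gamma^*z-o(z)}$.
\item There are orders, depending only on the teams, for which $R_N$ and $\bar R_N$ have exponent $\gamma^*$ under any bounded beliefs.
\end{enumerate}
\end{theorem}

The two terms correspond to two ways of failing. A mistake at the very start may never be corrected, which has probability about $e^{-bz}$ even under the best opening. Alternatively, the noisiest members of some pool may break a long correct run, after which the pool fails to repair the damage. The exponents of these two steps add up to the pool's score.

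We prove the theorem after three preparatory results.

\subsection{Risk of an Arbitrary Order}

\begin{theorem}\label{thm:lower}
Uniformly over orders, beliefs, and $n\le N$,
\[
R_n\ge e^{-o(z)}\max\Big\{e^{-W_1},\ \frac1N\sum_{m=1}^ne^{-s_mz-W_m}\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\kappa=Q(b/2)$. The two error probabilities of any test based on $Y_1$ sum to at least $2\kappa$. Condition on a hypothesis under which the first agent errs with probability at least $\kappa$, and let $P$ be the probability that agent $n$ errs. It suffices to bound $P$. By Lem.~\ref{lem:runs}, a wrong decision at $m$ is repeated through $n$ with conditional probability at least $\rho_m=e^{-W_m-o(z)}$. In particular $P\ge\kappa\rho_1$, which also covers the term $m=1$ of the sum.

For $2\le m\le n$, let $u_m$ be the probability that agent $1$ errs and agent $m-1$ is correct. Let $v_m$ be the probability that both err, so that $u_m+v_m\ge\kappa$.

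In the first case agent $m$ faces a correct run that is not the first run. Whatever her belief, she dissents with probability at least $\beta_{s_m,N}$ by Lem.~\ref{lem:conv}. The run containing $n$ has only one starting point, so
\[
P\ge\sum_{m=2}^nu_m\beta_{s_m,N}\,\rho_m.
\]
In the second case she repeats the wrong decision with probability at least $1-\alpha_{s_m}(0)\ge\kappa$. Thus $P\ge\kappa v_m\rho_m$ for each $m$, and
\[
P\ge\frac\kappa N\sum_{m=2}^nv_m\rho_m.
\]
Add the two bounds and use $\beta_{s,N}=N^{-1}e^{-sz+o(z)}$.
\end{IEEEproof}

We record a consequence. Suppose that, for fixed $\eta>0$, at least $2\eta N$ positions satisfy $s_mz+W_m\le\gamma z+O(1)$. For every $n\ge(1-\eta)N$, at least $\eta N$ of them are at most $n$. Hence
\begin{equation}\label{eq:fraction}
\min\{R_N,\bar R_N\}\ge e^{-\gamma z-o(z)}.
\end{equation}

\subsection{Risk of a Block Order}

\begin{theorem}\label{thm:upper}
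Suppose the order consists of a fixed number of consecutive blocks, the first of length $N^{1-o(1)}$. Suppose there are constants $a_j,\mu_j>0$ and an integer $K=N^{o(1)}$ such that, within block $j$,
\begin{enumerate}
\item every sensitivity is at least $a_j$; and
\item any $k\ge K$ consecutive agents have average sensitivity at least $\mu_j$.
\end{enumerate}
Then, for bounded beliefs, $R_N$ and $\bar R_N$ are at most $e^{-\gamma z+o(z)}$, where
\[
\gamma=\min\big\{\mu_1,\ \min_j(a_j+\mu_j)\big\}.
\]
\end{theorem}
\begin{IEEEproof}
See App.~\ref{app:upper}.
\end{IEEEproof}

\subsection{Reduction to Pools}

The sum $W_m$ draws on all length scales: for $0<t<1$, the distances $k\le N^{t^2}$ carry about a fraction $t$ of the total weight $z$. An order could place different company after an agent at each of these scales. The next lemma shows that this never beats a pooling.

\begin{lemma}\label{lem:key}
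For every $\epsilon>0$ there is $\eta>0$ such that, for all large $N$ and every order, at least $2\eta N$ positions $m$ satisfy
\[
s_mz+W_m\le(V(\pi)+\epsilon)z+O(1).
\]
\end{lemma}
\begin{IEEEproof}
See App.~\ref{app:key}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
Since $W_1\le bz+O(1)$, Thm.~\ref{thm:lower} bounds both risks below by $e^{-bz-o(z)}$. Lem.~\ref{lem:key} and \eqref{eq:fraction} bound them below by $e^{-(V(\pi)+\epsilon)z-o(z)}$ for every $\epsilon>0$. This proves part 1.

For part 2, fix $0<\epsilon<a/2$ and a pooling $\nu_1,\dots,\nu_r$ with all scores at least $V(\pi)-\epsilon$. Let $u_j$ and $m_j$ be the minimum and the mean of $\nu_j$. The opening block consists of the $\lfloor N/\log N\rfloor$ most sensitive agents. For large $N$ their sensitivities exceed $b-\epsilon$.

Cut $[a,b]$ into finitely many intervals of length at most $\epsilon$, at points that are not atoms of $\pi$. An interval $I$ contains $N\pi(I)+o(N)$ of the remaining agents. If $\pi(I)>0$, divide them among the groups $j$ with $\nu_j(I)>0$, giving $N\nu_j(I)+o(N)$ to group $j$. If $\pi(I)=0$, put them in a group with $u_j=a$, which exists because $a\in\operatorname{supp}\pi$. Group $j$ then has all sensitivities at least $u_j-\epsilon$, and average at least $m_j-\epsilon-o(1)$.

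Each group forms one block, ordered as follows. Track the running sum of the deviations of the sensitivities from the group average. When this sum is nonnegative, call an agent at or below the average, and otherwise call one above it. Such an agent is available because all the deviations sum to zero. The running sum stays in $[-b,b]$. Hence, for a large constant $K$ and large $N$, any $k\ge K$ consecutive agents in the block have average at least $m_j-2\epsilon$.

Thm.~\ref{thm:upper} now applies with $\gamma\ge\min\{b-\epsilon,V(\pi)-4\epsilon\}$. Its proof bounds the error probabilities under each hypothesis, uniformly over $|x_n|\le1/\epsilon$. Letting $\epsilon\to0$ slowly enough with $N$ gives the required orders.
\end{IEEEproof}

\section{Construction of the Pools}\label{sec:team}

It remains to compute $V(\pi)$. Suppose $\pi$ has finitely many levels, and fix a target score $v$. Call a level $u$ \emph{weak} if $2u<v$, so that it cannot reach the target alone. The \emph{pairing procedure} repeats the following steps while any weak mass remains.
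\begin{enumerate}
\item Take the lowest remaining level $u$ and the highest remaining level $t$. If $u+t\le v$, the procedure fails.
\item Otherwise pool $u$ and $t$ in the proportion
\[
(u+t-v):(v-2u)
\]
until one of the two is used up.
\end{enumerate}
Each such pool has mean $v-u$ and score $v$. At the end, every remaining level forms a pool by itself.

\begin{theorem}\label{thm:pair}
For finitely supported $\pi$, we have $V(\pi)\ge v$ if and only if the pairing procedure does not fail.
\end{theorem}
\begin{IEEEproof}
See App.~\ref{app:pair}.
\end{IEEEproof}

Thus no pool needs more than two noise levels, and levels are matched from the outside in. Pairwise and negatively assortative pooling also arises, for other objectives, in optimal disclosure \cite{RayoS2010,KolotilinCW2025}. Two cases have simple closed forms.

\begin{corollary}\label{cor:closed}
If $\pi$ has two levels, then $V(\pi)=a+\bar s$. If $\pi$ is uniform on $[a,b]$, then $V(\pi)=(4a+2b)/3$.
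\end{corollary}
\begin{IEEEproof}
With two levels, the single pool $\pi$ scores $a+\bar s$. In any pooling, the pools that contain level $a$ have a combined mean of at most $\bar s$. One of them therefore scores at most $a+\bar s$.

In the uniform case let $c=(2a+b)/3$ and $h=(c-a)/r$. For $j=1,\dots,r$, pool $[c-jh,c-(j-1)h]$ with $[c+2(j-1)h,c+2jh]$. This pool has mean $c+(j-\frac12)h$ and score $2c-h/2$. Letting $r\to\infty$ gives $V(\pi)\ge2c$.

Conversely, let a pooling have smallest score $2c'$, so that $c'\in[a,b]$. Put $g(x)=x^2/4$ for $x\ge0$ and $g(x)=-2x^2$ for $x<0$. Then $g(x)\ge u(x-u)$ whenever $u\ge0$ and $x\ge-u$. A pool with minimum $c'-u<c'$ has mean at least $c'+u$, so $g(s-c')$ has a nonnegative integral over it. The same is clear for pools with minimum at least $c'$. Summing over pools gives $(b-c')^3\ge8(c'-a)^3$, that is, $c'\le c$.
\end{IEEEproof}

We next evaluate the orders a planner might try first.

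\begin{corollary}\label{cor:orders}
For bounded beliefs, the exponent of both $R_N$ and $\bar R_N$ is:
\begin{enumerate}
\item $a$ in order of increasing sensitivity, and no order does worse;
\item $\min\{b,2a\}$ in order of decreasing sensitivity;
\item $\bar s$ when the risk is averaged over a uniformly random order.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Fix a small $\epsilon>0$. For some $\eta>0$ and large $N$, at least $2\eta N$ agents have sensitivity at most $a+\epsilon$.

Every order satisfies Thm.~\ref{thm:upper} with one block and $a_1=\mu_1=a$. In increasing order, $W_1\le(a+\epsilon)z+O(1)$ because $\sum_{\eta N\le k\le N}d_k\to0$. Thm.~\ref{thm:lower} gives the matching bound.

In decreasing order, take the agents with $s\ge b-\epsilon$ as one block and the rest as another, with $a_2=\mu_2=a$. Thm.~\ref{thm:upper} applies with $\gamma\ge\min\{b-\epsilon,2a\}$. The last $2\eta N$ positions have $s_mz+W_m\le2(a+\epsilon)z+O(1)$, so \eqref{eq:fraction} and Thm.~\ref{thm:main} give the matching bound.

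For a random order let $K=\lceil\log^2N\rceil$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding1963}, the average of $k$ consecutive sensitivities differs from the team average by more than $\epsilon/2$ with probability at most $2e^{-k\epsilon^2/(2b^2)}$. Outside a negligible event, all such averages with $k\ge K$ are thus within $\epsilon$ of $\bar s$. Then Thm.~\ref{thm:upper} applies with one block and $\mu_1=\bar s-\epsilon$. Summation by parts gives $W_1\le(\bar s+\epsilon)z+o(z)$, and Thm.~\ref{thm:lower} completes the proof.
\end{IEEEproof}

Table~\ref{tab:exp} collects these results. In its example, an accurate opening followed by one evenly mixed pool reaches only $a+\bar s=6.5$. The remaining gain comes from the pairing.

\begin{table}[t]
\centering
\caption{Exponent of $R_N$ on the scale $\sqrt{2\log N}$}
\label{tab:exp}
\begin{tabular}{lcc}
\hline
Order & General $\pi$ & Uniform on $[1,10]$\\
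\hline
Noisiest first & $a$ & $1$\\
Most accurate first & $\min\{b,2a\}$ & $2$\\
Random & $\bar s$ & $5.5$\\
Optimal & $\min\{b,V(\pi)\}$ & $8$\\
Any, informed agents & $b$ & $10$\\
\hline
\end{tabular}
\end{table}

\section{Informed Agents and Moderated Teams}\label{sec:bench}

A team made up entirely of the most accurate agents has exponent $b$. When $V(\pi)<b$, the mixed team falls short of this in every order and under all beliefs. The shortfall needs both the agents' ignorance of one another and an order fixed in advance.

\begin{theorem}\label{thm:bench}
Consider two changes to the model.
\begin{enumerate}
\item If $p_0$ and all the variances are common knowledge, then $R_N$ has exponent $b$ in every order.
\item Let the agents be as in Sec.~\ref{sec:prob}, with bounded beliefs. If a moderator may choose each agent after seeing the earlier decisions, then the optimal exponent of $\bar R_N$ is $b$.
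\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See App.~\ref{app:bench}.
\end{IEEEproof}

As an illustration, consider a large version of the human-AI teams of \cite{SeoRRGV2019}. Suppose a fraction $\theta\in(0,1)$ of the agents are humans of sensitivity $a$, and the rest are machines of sensitivity $b>a$. If all the humans decide first, the exponent is $a$, as though there were no machines. If a few machines open and the others are spread evenly among the humans, the exponent is $\min\{b,a+\bar s\}$. This matches the informed benchmark exactly when $\theta(b-a)\le a$.

\section{Conclusion}\label{sec:conclusion}

We determined the best risk exponent that ordering can achieve in a long Gaussian cascade whose agents each assume that the others are like themselves. The exponent is the same for the last agent and for the team average. It does not depend on the prior or the costs, and it cannot be raised by choosing beliefs. Accurate agents are best used at the opening and among the noisiest agents.

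The results concern the leading term of the logarithm of the risk. Since $\sqrt{2\log N}$ grows slowly, lower-order terms can matter for teams of moderate size, and we have not identified the exact minimizer for a fixed $N$.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Condition on either hypothesis. We first show that a run is unlikely to start at any given late position. By Lems.~\ref{lem:conv} and \ref{lem:asym}, an agent facing a run of length $k$ dissents with probability at most $C/k$, for a constant $C\ge1$. Hence the first $j$ runs end with lengths $k_1,\dots,k_j$ with probability at most $\prod_iC/k_i$. If these lengths sum to $m-1$, one of them is at least $(m-1)/j$ and is determined by the others. So for $m\ge2$, the probability that one of the first $J$ runs starts at $m$ is at most
\begin{equation}\label{eq:start}
\sum_{j=1}^J\frac{Cj^2}{m-1}\big(C(1+\log N)\big)^{j-1}=\frac{N^{o(1)}}m.
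\end{equation}

Fix $0<\epsilon<1/2$ and let $L=\lfloor N^{1-2\epsilon}\rfloor$. Call a run \emph{long} if its length exceeds $L$. Take $N^{1-\epsilon}\le n\le N$ and stop the cascade at $n$, so that the last block now ends at $n$.

Let $\mathcal B$ be the set of positions $m$ such that some block ends in $[m,m+(J+1)L]$. It has at most $N^{1-2\epsilon+o(1)}$ elements, each at least $N^{1-\epsilon}/2$ for large $N$. By \eqref{eq:start} and Lem.~\ref{lem:runs}, outside a negligible event there are at most $J$ runs and none starts in $\mathcal B$.

Suppose this is so and $\wh H_n\ne H$. The last run does not start in $\mathcal B$, so it is long and wrong. Let $m$ be the start of the first long wrong run. There are two cases.
\begin{itemize}
\item[(A)] No long run precedes it. Then $m\le JL$, and $[m,m+L]$ lies in block $1$.
\item[(B)] Some long run precedes it. The last such run is correct, and is broken by an agent $m'$ with $m-JL\le m'\le m$. Since $m'\notin\mathcal B$, the interval $[m',m+L]$ lies in a single block $j$.
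\end{itemize}

If $[m,m+L]$ lies in block $j$, then $\sum_{i=1}^ks_{m+i}\ge\mu_j\max\{k-K,0\}$ for all $k\le L$. As $d_k$ decreases, summation by parts gives
\[
W(m,L)\ge\mu_j\sum_{K<k\le L}d_k=\mu_jz_L-o(z).
\]
By Lem.~\ref{lem:runs}, a wrong run starting at such a position becomes long with conditional probability at most $e^{-\mu_jz_L+o(z)}$. The expected number of runs is bounded, so case (A) has probability at most $e^{-\mu_1z_L+o(z)}$.

For case (B), let $\tau_j$ be the first position in block $j$ at which a long correct run is broken. Any one correct run is broken in this way with conditional probability at most
\[
\sum_{k=L}^N\ \sup_{s\in[a,b],\,s\ge a_j}\beta_{s,k}\le(1+\log N)\,e^{-a_jz_L+o(z)}.
\]
Hence $\Prob_h[\tau_j<\infty]\le e^{-a_jz_L+o(z)}$. Given the history at $\tau_j$, the expected number of runs starting at or after $\tau_j$ is again bounded. Case (B) in block $j$ therefore has probability at most $e^{-(a_j+\mu_j)z_L+o(z)}$.

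Since $z_L\sim\sqrt{1-2\epsilon}\,z$, we obtain
\[
R_n\le\exp\big(-\gamma\sqrt{1-2\epsilon}\,z+o(z)\big)
\]
uniformly in $N^{1-\epsilon}\le n\le N$. The earlier agents contribute a negligible amount to $\bar R_N$. As $\epsilon$ is arbitrary, the theorem follows.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\subsection{An Inequality for Every Order}

Extend $s_1,\dots,s_N$ periodically, and define
\[
w_k=\frac{d_ke^{-k/N}}D,\qquad A_m=\sum_{k\ge0}w_ks_{m+k},
\]
where $D$ is chosen so that $\sum_{k\ge0}w_k=1$. Then $A_m\in[a,b]$. Since $kd_k\le1$, we have $D\le z+O(1)$ and $\sum_{k\le N}d_k(1-e^{-k/N})\le1$. Therefore
\begin{equation}\label{eq:WA}
W_m\le DA_m+b\le zA_m+O(1).
\end{equation}

We use Kaluza's theorem \cite{Kaluza1928}: if $w_k>0$ for all $k\ge0$ and $w_k^2\le w_{k-1}w_{k+1}$ for all $k\ge1$, then the numbers $f_j$ defined by
\[
w_k=\sum_{j=1}^kf_jw_{k-j},\qquad k\ge1,
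\]
are nonnegative. Our weights are log-convex, so the theorem applies. Summing over $k$ gives $\sum_jf_j=1-w_0$. Substituting into the definition of $A_m$ gives $A_m=w_0s_m+\sum_jf_jA_{m+j}$, or equivalently
\[
w_0(s_m-A_m)=\sum_{j\ge1}f_j(A_m-A_{m+j}).
\]
Let $\lambda$ be nondecreasing. For each $j$, the list $(A_{m+j})_{m=1}^N$ is a permutation of $(A_m)_{m=1}^N$. The rearrangement inequality gives $\sum_m\lambda(A_m)(A_m-A_{m+j})\ge0$, and so
\begin{equation}\label{eq:rearr}
\sum_{m=1}^N\lambda(A_m)(s_m-A_m)\ge0.
\end{equation}
This inequality was suggested by the fact that running averages of a martingale increase in convex order \cite{HirschPRY2011}. Here the length scale plays the role of time.

Suppose the lemma fails for some $\epsilon$, and let $v'=V(\pi)+\epsilon$. By \eqref{eq:WA}, there are orders along a subsequence of $N$ for which the fraction of positions with $s_m+A_m<v'$ tends to zero. Along a further subsequence, the empirical law of $(s_m,A_m)$ converges weakly to the law of a pair $(S,A)$. Then $S\sim\pi$ and $S+A\ge v'$ almost surely.

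Inequality \eqref{eq:rearr} passes to the limit for continuous $\lambda$. Approximating indicators pointwise by such functions yields
\begin{equation}\label{eq:surplus}
\E[S-A;\,A\ge t]\ge0\quad\text{for all }t.
\end{equation}
Now round $A$ down to a multiple of $\epsilon/2$. This preserves \eqref{eq:surplus}, because $S-A$ can only grow and each new event $\{A\ge t\}$ is one of the old ones. So we may assume that $A$ takes finitely many values and that
\[
S+A\ge v:=V(\pi)+\epsilon/2\quad\text{almost surely}.
\]

\subsection{Building a Pooling}

We construct a pooling with all scores at least $v$, which contradicts the definition of $V(\pi)$.

Let $t_1>\dots>t_r$ be the values of $A$ that exceed $v/2$. Define
\[
\nu_i=\Prob[S\in\cdot\,,A=t_i],\qquad \nu_0=\Prob[S\in\cdot\,,A\le v/2].
\]
Then $\nu_i$ is carried by $[v-t_i,\infty)$ and $\nu_0$ by $[v/2,\infty)$. We bring the $i$th group to mean exactly $t_i$ by passing its spare accurate agents on to the next group.

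Put $\xi_0=0$ and $e_0=0$. For $i=1,\dots,r$, define
\[
e_i=\int(s-t_i)\,(\nu_i+\xi_{i-1})(ds).
\]
We claim that $e_i\ge\E[S-A;A\ge t_i]$, and that there is a measure $\xi_i\le\nu_i+\xi_{i-1}$ carried by $(t_i,\infty)$ with $\int(s-t_i)\,\xi_i(ds)=e_i$.

By induction, $\int(s-t_i)\,\xi_{i-1}(ds)\ge e_{i-1}$. Hence $e_i\ge\E[S-A;A=t_i]+e_{i-1}$, which gives the first claim. By \eqref{eq:surplus}, $e_i\ge0$. The restriction of $\nu_i+\xi_{i-1}$ to $(t_i,\infty)$ integrates $s-t_i$ to at least $e_i$. A multiple of that restriction, with factor in $[0,1]$, therefore serves as $\xi_i$.

The measure $\nu_i+\xi_{i-1}-\xi_i$ is either zero or has mean $t_i$. It is carried by $[v-t_i,\infty)$, since $\xi_{i-1}$ is carried by $(v/2,\infty)$ and $v/2>v-t_i$. If nonzero, it thus scores at least $v$. The leftover $\nu_0+\xi_r$ is carried by $[v/2,\infty)$, so it too is zero or scores at least $v$. These measures sum to $\pi$, which completes the proof.

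\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

If the procedure does not fail, it produces a pooling with all scores at least $v$. Conversely, suppose $V(\pi)\ge v$, and let $v'<v$. Take a pooling with all scores at least $v'$.

A finitely supported pool splits into pools that have the same mean and at most two levels each. To see this, repeatedly balance a level below the mean against a level above it until one is used up. Splitting in this way lowers no score. Thus $\pi=\sum_{u\le t}\nu_{ut}$, where $\nu_{ut}$ is carried by $\{u,t\}$ and
\[
\int(u+s-v')\,\nu_{ut}(ds)\ge0.
\]
By compactness, such measures also exist for $v'=v$.

This constraint forces $\nu_{ut}=0$ when both levels are weak. If $u$ is weak and $\nu_{ut}(\{u\})>0$, it forces $u+t>v$ and
\[
(u+t-v)\,\nu_{ut}(\{t\})\ge(v-2u)\,\nu_{ut}(\{u\}).
\]
Discarding any excess of level $t$, we obtain numbers $y_{ut}\ge0$, indexed by weak $u$ and levels $t>v-u$, such that
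\begin{align*}
\sum_t(u+t-v)\,y_{ut}&=(v-2u)\,\pi(\{u\}),\\
\sum_uy_{ut}&\le\pi(\{t\}).
\end{align*}
Here $y_{ut}$ is the mass of level $t$ assigned to level $u$. Among all solutions, choose one that minimizes $\sum y_{ut}$.

Suppose $y_{ut}>0$ and $t'>t$. Then level $t'$ is used up, since otherwise some mass of $t$ could be replaced by a smaller mass of $t'$. Also $y_{u't'}=0$ for every weak $u'>u$. Otherwise, move a small mass $\delta$ from $y_{u't'}$ to $y_{ut'}$, and restore the equalities by decreasing $y_{ut}$ and increasing $y_{u't}$ by
\[
\delta\,\frac{u+t'-v}{u+t-v}\quad\text{and}\quad\delta\,\frac{u'+t'-v}{u'+t-v},
\]
respectively. The second amount is smaller. The result is therefore feasible and has a smaller total, a contradiction.

So a weak level $u$ draws on $t$ only if all higher levels are used up by $u$ and by levels below $u$. Together with the equalities, this determines $y$ for each weak level in increasing order, and it is the assignment made by the procedure. Hence the procedure does not fail.

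\section{Proof of Theorem~\ref{thm:bench}}\label{app:bench}

Fix $0<\epsilon<\min\{1,b/2\}$, and call agents with $s\ge b-\epsilon$ \emph{experts}. For some $\eta>0$ and large $N$, there are at least $\eta N$ experts.

\subsection{Informed Agents}

Absorb the costs into the prior, so that $R_n$ is a constant multiple of an error probability $r_n$. Let $X_n$ be the true posterior log-odds of $H=1$ given the first $n-1$ decisions. Then $X_{n+1}$ equals $U_{s_n}(X_n)$ or $-U_{s_n}(-X_n)$, and its sign agrees with $\wh H_n$. Hence $r_n=\E\,\psi(X_{n+1})$, where $\psi(x)=1/(1+e^{|x|})$. Set $r_0=\psi(X_1)$.

We have $|X_{n+1}|\le U_{s_n}(|X_n|)$. For $x\ge0$, the increment $U_s(x)-x$ is at most $C\alpha_s(x)$ with a constant $C$. For $x\ge bz+b^2/2$, it is at most $CQ(z)\le C/N$. Thus $|X_{N+1}|\le bz+O(1)$, and $r_N\ge e^{-bz-O(1)}$.

For the other direction, condition on $|X_n|=x$. Compared with following the sign of $X_n$, agent $n$ reduces the error probability by
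\[
\psi(x)\,\E_0[1-e^{x+\Lambda};\,x+\Lambda\le0]\ge\tfrac12\psi(x)\,\alpha_{s_n}(x+1).
\]
In particular $r_n\le r_{n-1}$. Let $x^*=(b-2\epsilon)z$ and $\zeta=(b-2\epsilon)/(b-\epsilon)<1$. For an expert and $x\le x^*$,
\[
\alpha_{s_n}(x+1)\ge Q(\zeta z+O(1))\ge N^{-\zeta}
\]
when $N$ is large. Since $\psi(x)\le e^{-x^*}$ for $x>x^*$, each expert achieves
\[
r_{n-1}-r_n\ge\tfrac12N^{-\zeta}\big(r_{n-1}-e^{-x^*}\big).
\]
It follows that $r_N\le e^{-x^*}+\exp(-\eta N^{1-\zeta}/2)$. As $\epsilon$ is arbitrary, the exponent is $b$.

\subsection{A Moderator}

Lem.~\ref{lem:conv} holds for every history, however the next agent is chosen. So does the proof of part 1 of Lem.~\ref{lem:runs}. Under one of the hypotheses, the first decision is wrong with probability at least $Q(b/2)$. All later agents repeat it with probability at least
\[
\prod_{k=0}^{N}\big(1-\sup_s\alpha_{s,k}\big)=e^{-bz+o(z)}.
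\]
Hence no moderator exceeds exponent $b$.

Now let $L=\lfloor N^{1-\epsilon}\rfloor$. The moderator calls an expert when the current run has length at most $L$, and a nonexpert otherwise. If the desired kind is exhausted, she calls the other kind. During the first $J$ runs, at most $JL+1=o(N)$ experts are used while nonexperts remain. So an expert is available whenever one is wanted in these runs.

By Lems.~\ref{lem:conv} and \ref{lem:asym}, each of the first $J$ runs, if wrong, exceeds length $L$ with conditional probability at most $e^{-(b-\epsilon)z_L+o(z)}$. If none does and there are at most $J$ runs, then at most $JL$ agents err, which is a negligible fraction. Since $J=e^{o(z)}$,
\[
\bar R_N\le\exp\big(-(b-\epsilon)\sqrt{1-\epsilon}\,z+o(z)\big).
\]
Letting $\epsilon\to0$ slowly with $N$ gives exponent $b$.

\end{document}
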